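# Testing whether any covariate drives a high-dimensional support vector machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing inference for a high-dimensional linear rule under the hinge loss relies on sparsity and on a continuous covariate with a nonzero coefficient. We ask what can be tested without these two requirements. The null hypothesis is that a constant rule minimizes the hinge risk, and the alternative is that some linear rule improves on it by $\varepsilon$. We assume $p$ sub-Gaussian covariates, fixed unequal class proportions, and a nondegenerate covariance in the smaller class. For each small fixed $\varepsilon$ and all large $p$, we show that the minimax sample size is
$$p^{\,1-\exp(-\varepsilon^{-2/5+o(1)})},$$
where $o(1)$ refers to $\varepsilon\to0$. The lower bound holds even when both classes have identity covariance. Consequently, with $n$ observations, every fixed improvement is detectable if and only if $p\le n^{1+o(1)}$. For a differentiable Lipschitz convex loss, $p=o(n^2)$ suffices against alternatives of the same bounded norm. The upper bound comes from an estimator of the smallest hinge risk over a fixed ball, which uses fewer observations than covariates and no model for the labels.

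## 1 Introduction

A linear classifier is often used to learn which covariates matter, as well as to predict. This calls for tests on the coefficients of the population rule. For differentiable losses such tests are well developed in high dimension (Ning and Liu, 2017; Ma, Cai and Li, 2021). The support vector machine (SVM) is harder to treat, because the hinge loss has a kink.

Koo et al. (2008) derived the limiting distribution of the linear SVM in fixed dimension. Liang et al. (2024) developed tests that allow $p/n\to\infty$ and hypotheses on a growing number of coefficients. Zhou, Xia and Zhang (2026) gave intervals for a sparse SVM by convolution smoothing. The theory of Liang et al. needs sparse nuisance vectors, and its Condition (a) requires a continuous covariate whose coefficient is bounded away from zero. It therefore excludes the largest hypothesis of all, that no covariate drives the rule.

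This hypothesis has a special form under the hinge loss. When the classes have unequal proportions, the best constant rule places the whole larger class on the kink. That rule can remain optimal even though the covariates are informative (Rifkin, Pontil and Verri, 1999; see Chang, Park and Yan, 2026, for recent work on imbalance). For a differentiable loss, the corresponding hypothesis says that one mean vector is zero, which can be tested with order $\sqrt p$ observations (Chen and Qin, 2010). We are not aware of a minimax result for the hinge loss.

The closest work concerns the best achievable squared loss. Kong and Valiant (2018) estimate it to accuracy $\varepsilon$ with order $\sqrt p$ observations when the covariance is known. In a linear model with unknown covariance, they obtain sample sizes $p^{1-\Theta(1/\log(1/\varepsilon))}$ and $p^{1-\Theta(\sqrt\varepsilon)}$, with and without a bound on the condition number. Their classification results assume Gaussian covariates and a model for the labels. Verzelen and Gassiat (2018) also show that an unknown covariance obstructs estimation of the explained variance in dense problems.

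We determine the sample size for the hinge loss, up to logarithmic factors multiplying $\varepsilon^{-2/5}$. Its exponent is below one, but only by an amount that is exponentially small in a power of $1/\varepsilon$. Knowing the covariance does not change this. The lower bound uses a chain of hidden directions, each visible only through third and higher moments involving its predecessor. The same example limits tests of a single coefficient. The upper bound uses moments indexed by trees, together with a martingale inequality showing that no sub-Gaussian law is essentially harder than the chain.

Several ingredients have precedents. Our statistics extend the path statistics of Kong and Valiant, and tree expansions are familiar from message passing (Bayati, Lelarge and Montanari, 2015). Hiding a direction by matching Gaussian moments follows Diakonikolas, Kane and Stewart (2017). Chains are standard in lower bounds for optimization (Nemirovski and Yudin, 1983). We also use martingale approximation (Gordin, 1969) and band-limited smoothing (Kane, Nelson and Woodruff, 2010).

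Section 2 describes the problem and the test. Section 3 constructs the example, Section 4 states the results, and Section 5 discusses their scope. All proofs are in the appendices.

## 2 Testing for a constant decision rule

### 2.1 The hypotheses

We observe $n$ independent copies of $(X,A)\in\mathbb R^p\times\{-1,1\}$. The proportion $\pi=\mathbb P(A=-1)\in(0,1/2)$ is fixed and known. Put $Z=A(1,X^\top)^\top$. For $\beta=(\beta_0,\dots,\beta_p)^\top$, the hinge risk is
$$L(\beta)=\mathbb E(1-Z^\top\beta)_+ .$$
The unique best constant rule is $e_0=(1,0,\dots,0)^\top$, with risk $2\pi$. Define
$$\Gamma=2\pi-\inf_\beta L(\beta),\qquad L_R=\min_{\|\beta\|\le R}L(\beta).$$
We call $\Gamma$ the gain, and we test
$$\mathcal H_0:\Gamma=0\qquad\text{against}\qquad\mathcal H_a:\Gamma\ge\varepsilon .$$
Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_q$ is the $L^q$ norm of a random variable, and $y_-=(-y)_+$.

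**Remark 1.** Every random variable $\alpha$ with values in $[0,1]$ gives the bound
$$L(\beta)\ge \mathbb E\alpha-\mathbb E[\alpha Z]^\top\beta. \tag{1}$$
Thus $\mathcal H_0$ holds whenever a portion of the larger class has the same mass and the same mean as the smaller class. The two class means need not agree.

### 2.2 A test based on tree moments

Let $Z_1,Z_2,\dots$ be independent copies of $Z$. For a tree $T$ on $|T|$ vertices, define the *tree moment*
$$\theta_T=\mathbb E\prod_{\{i,j\}\text{ an edge of }T}Z_i^\top Z_j .$$
Averaging the product over all assignments of distinct observations to the vertices gives an unbiased estimator $\widehat\theta_T$. For a large integer $D$, put
$$\varepsilon_D=D^{-5/2}\sqrt{\log D}.$$

**Algorithm 1.** *Input:* the sample, an integer $D$, a radius $R$, and the constant $K$ of Condition (a) below.

1. Set $k=D^{125D}$, and compute $\widehat\theta_T$ for all trees with $|T|\le k$.
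2. From a finite list of reference laws, select one whose tree moments are nearest to these estimates in maximum norm. The list depends only on $(D,K,R)$ and is defined in Appendix B.4.
3. Let $\widehat L$ be the value of $L_R$ under the selected law.
4. Reject $\mathcal H_0$ if $\widehat L<2\pi-C_*\varepsilon_D$, with $C_*$ as in Theorem 2.

The algorithm does not estimate the coefficients of the rule.

## 3 A least favorable example

Fix a large integer $D$ and a small constant $c_1>0$ depending only on $\pi$. Set
$$\lambda=\tfrac12-\pi,\quad q=\frac1{8D},\quad h=\frac{2q}{1-2q},\quad w=\frac{\lambda q}{D},\quad \kappa=\frac{c_1}{\sqrt{\log D}},\quad t=\frac{\kappa}{\sqrt D},\quad \tau=D^{-4}.$$
Keep the first covariate $X_1$ separate, and let $e_1$ be its coordinate vector. Divide the other covariates into $D$ blocks of size $b=\lfloor(p-1)/D\rfloor$. Any leftover covariates are independent standard normal variables and are ignored below. Let $u_j$ be a unit vector supported on block $j$, and write $u=(u_1,\dots,u_D)$.

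We define two laws, $P_{0,u}$ and $P_{1,u}$. Under both, the class $A=-1$ has
$$X\sim N(\mu,I),\qquad \pi\mu=w(Dth\,e_1+u_1).$$
The class $A=1$ consists of the following types, listed with their unconditional probabilities. Independent $N(0,\tau^2I)$ noise is then added to each.

- **Base**, with probability $\pi$. Here $X=0$.
- **Link $j$**, for $j=1,\dots,D$, each with probability $\lambda/D$. Here
$$X=th\,e_1+\sum_{i=1}^D\{Y_iu_i+\operatorname{sd}(Y_i)G_i\}.$$
The $G_i$ are independent standard Gaussian vectors on the orthogonal complement of $u_i$ within block $i$. They are independent of $Y$, whose law depends on $j$ and is given below.
- **Filler**, with probability $\lambda$. Here $X_1=s_0$, and the blocks are independent with laws $N(0,s_i^2I)$.

In link $j<D$, only $Y_j$ and $Y_{j+1}$ can be nonzero, and
$$(Y_j,Y_{j+1})=\begin{cases}(1,-1)&\text{with probability }q,\\ (-1,-1)&\text{with probability }q,\\ (0,h)&\text{with probability }1-2q.\end{cases}$$
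These two variables are centered and uncorrelated. In link $D$, only $Y_D$ is nonzero. Under $P_{0,u}$ it equals $1$ with probability $q$, and $-q/(1-q)$ otherwise. Under $P_{1,u}$ its sign is reversed. This is the only difference between the two laws.

Finally, choose $s_0,\dots,s_D$ so that $\operatorname{Cov}(X\mid A=1)=I$. Appendix A.1 shows that this is possible.

We call the outcome $Y_j=1$ in link $j$ a *spike*. Each spike has probability $w$. Under $P_{0,u}$, the block means of the spikes telescope:
$$(u_1-u_2)+\dots+(u_{D-1}-u_D)+u_D=u_1. \tag{2}$$
They therefore balance the mean of the smaller class, as in Remark 1. Under $P_{1,u}$ the last term is missing.

## 4 Theoretical properties

We use two conditions, with a fixed constant $K\ge1$.

**(a)** For every unit vector $v$ and every $q\ge1$, $\|Z^\top v\|_q\le K\sqrt q$.

**(b)** $\operatorname{Cov}(X\mid A=-1)\succeq K^{-2}I$.

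Condition (a) says that the design is sub-Gaussian. Condition (b) is used only to pass from rules of arbitrary norm to rules in a fixed ball. Let $\mathcal P_p$ be the class of laws that satisfy both conditions and have $\mathbb P(A=-1)=\pi$.

### 4.1 The lower bound

**Theorem 1.** *There are positive constants $K_0,c,D_0$, depending only on $\pi$, such that the following hold for $D\ge D_0$, $p>2D$ and every $u$.*

1. *Both $P_{0,u}$ and $P_{1,u}$ satisfy (a) and (b) with $K=K_0$. Each class has identity covariance and a smooth positive density.*
2. *Under $P_{0,u}$, the unique minimizer of $L$ is $e_0$.*
3. *Under $P_{1,u}$, some $\beta$ with $\|\beta-e_0\|\le1$ satisfies $L(\beta)\le2\pi-cD^{-5/2}/\log D$. Every minimizer $\beta^*$ of $L$ satisfies $|\beta_1^*|\ge cD^{-1/2}/\log D$.*

*Moreover, if $D$ is fixed, $p\to\infty$ and $n\le p^{1-(2/3)^{D-1}}$, then every test satisfies*
$$\sup_uP_{0,u}^n(\text{reject})+\sup_uP_{1,u}^n(\text{accept})\ge1-o(1).$$

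By parts 2 and 3, the conclusion also applies to the single-coefficient hypothesis $\beta_1^*=0$. The null laws have no nonzero slope, so they meet any sparsity restriction on $\beta^*$. The alternatives are dense.

### 4.2 The upper bound and the minimax sample size

**Theorem 2.** *Fix $K,R\ge1$. There are constants $C_*$ and $D_0$, depending only on $(K,R)$, with the following property. Let $D\ge D_0$, $k=D^{125D}$ and $n\ge2k$. In every dimension $p$, and for every law satisfying (a),*
$$\mathbb P\bigl(|\widehat L-L_R|>C_*\varepsilon_D\bigr)\le C_{D,K,R}\Bigl(\frac1n+\frac{p^{k-1}}{n^k}\Bigr).$$

Theorem 2 needs no density, no lower bound on the covariance, and no model for $A$ given $X$. The power $D^{-5/2}$ is the same in both theorems.

Let $n^*(p,\varepsilon)$ be the least $n$ for which some test has worst-case type I and type II errors over $\mathcal P_p$ summing to at most $1/3$. In the next two results, $K\ge K_0$, and $c,C$ depend only on $(\pi,K)$.

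**Corollary 1.** *For every sufficiently small $\varepsilon$ and all $p\ge p_0(\varepsilon,\pi,K)$,*
$$p^{\,1-\exp\{-c\,\varepsilon^{-2/5}\log^{-2/5}(1/\varepsilon)\}}\le n^*(p,\varepsilon)\le p^{\,1-\exp\{-C\varepsilon^{-2/5}\log^{6/5}(1/\varepsilon)\}}.$$
*For fixed $R\ge2$, bounds of the same form hold for estimating $L_R$ to accuracy $\varepsilon$ with probability $5/6$ under (a) alone. The constants then also depend on $R$.*

Given a sequence $p=p_n$, call $\varepsilon$ *detectable* if some sequence of tests has both worst-case errors tending to zero.

**Corollary 2.** *Every fixed $\varepsilon>0$ is detectable if and only if $\limsup_n\log p/\log n\le1$. If $p=\lceil n^{1+\delta}\rceil$ for a small fixed $\delta>0$, and $\Lambda=\log(1/\delta)$, then the infimum $\varepsilon^*$ of the detectable gains satisfies*
$$c\,\Lambda^{-5/2}(\log\Lambda)^{-1}\le\varepsilon^*\le C\Lambda^{-5/2}(\log\Lambda)^3 .$$

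**Remark 2.** Replace the hinge by a differentiable Lipschitz convex loss $\phi$ that has a best constant rule $b_0e_0$. This rule is optimal exactly when $g=\mathbb E[\phi'(Ab_0)Z]$ vanishes. If a rule within distance one improves on it by $\varepsilon$, convexity gives $\|g\|\ge\varepsilon$. Now $\|g\|^2$ is the two-vertex tree moment of $\phi'(Ab_0)Z$. By Lemma 4, it has an unbiased estimator with variance $O(1/n+p/n^2)$. Such an improvement is therefore detectable whenever $p=o(n^2)$. The alternatives in Theorem 1 also achieve their improvement within distance one, so the difference comes from the kink.

## 5 Discussion

Tests for the SVM extend to the hypothesis that all slopes vanish, without sparsity and with $p/n\to\infty$. If arbitrarily small fixed gains must be detected, the extension stops at $p=n^{1+o(1)}$.

The results have three limitations. First, they treat fixed $\varepsilon$ and large $p$. The list in Algorithm 1 comes from a compactness argument and the trees are very large, so the algorithm is not a practical procedure. Second, the smoothness constants of the densities in Section 3 grow with $D$. Uniform smoothness in every direction may make the problem easier. Third, the lower bound does not apply when the alternatives are required to be sparse.

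It also remains to close the logarithmic gap in Corollary 1, and to treat weighted losses with estimated weights, such as those used for individualized treatment rules.

## Appendix A. Proof of Theorem 1

In this appendix, $c$ and $C$ depend only on $\pi$, while $C_D$ may also depend on $D$. We take $D$ sufficiently large.

### A.1 Properties of the two laws

*Part 1.* Within each type of the larger class, the blocks are centered, are uncorrelated with each other and with $X_1$, and have scalar covariance matrices. Hence block $i$ has identity covariance in this class when
$$\frac{\lambda s_i^2+(\lambda/D)\sum_j\operatorname{Var}(Y_i\mid\text{link }j)}{1-\pi}+\tau^2=1.$$
This has a solution $s_i\in[1,C]$. The variance of $X_1$ in this class is continuous in $s_0$. It is below one at $s_0=1$ and above one at some $s_0=C$, so it equals one in between. None of these choices depends on $u$ or on the hypothesis.

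Given the type and $Y$, the vector $X$ is a nondegenerate Gaussian whose mean has norm at most $C$ and whose covariance is at most $CI$. Part 1 follows.

*Part 2.* Set $\alpha=1$ on the smaller class and on the spikes, $\alpha=1-Dw/\pi$ on the base, and $\alpha=0$ elsewhere. Each class receives total weight $\pi$. By (2),
$$\mathbb E[\alpha X1\{A=1\}]=w(Dth\,e_1+u_1)=\pi\mu.$$
So $\mathbb E[\alpha Z]=0$, and (1) gives $L\ge2\pi$. Equality requires $1-Z^\top\beta\ge0$ almost surely on the smaller class. That class has full support, so all slopes must vanish. Hence $\beta=e_0$.

*Part 3.* If a rule has the form $(1,X^\top)\beta=1+f$, then
$$L(\beta)-2\pi=\mathbb E[f_-1\{A=1\}]+\pi\mathbb E[f\mid A=-1]+\pi\mathbb E[(2+f)_-\mid A=-1]. \tag{3}$$
Take $f=\kappa(X_1-t\sum_iu_i^\top X)$, whose coefficient vector has norm at most $2\kappa\le1$. Since $Dh\le1/2$, the middle term of (3) is
$$-\kappa wt(1-Dh)\le-\lambda\kappa^2D^{-5/2}/16.$$

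Under $P_{1,u}$, every outcome of every link has $\sum_iY_i\le h$. Thus $f\ge0$ on the base and the links before noise is added, and these types contribute at most $\tau$ to the first term. On the filler, $f/\kappa$ is normal with mean at least one and variance at most $C\kappa^2$. On the smaller class, $2+f$ has the same two properties. If $c_1$ is small enough, the Gaussian tail bound makes both remaining contributions at most $D^{-4}$. This proves the bound on the risk.

For the coefficient bound, use different weights. Set $\alpha=1$ on the smaller class and $\alpha=0$ on the links. On the filler set $\alpha=a1\{u_1^\top X>0\}$, with $a=O(w)$ chosen so that the filler contributes $w$ to $\mathbb E[\alpha u_1^\top X]$. Choose a constant weight on the base so that the larger class receives total weight $\pi$. Then $\mathbb E\alpha=2\pi$, and every coordinate of $\mathbb E[\alpha Z]$ vanishes except that of $X_1$, which is $O(w)$. By (1), $\Gamma\le Cw|\beta_1^*|$ for every minimizer. Since $w\asymp D^{-2}$, part 3 follows.

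### A.2 The two mixtures are indistinguishable

**Lemma 1.** *Let $v$ be a random unit vector. Suppose that, given $v$, the data have density $\ell_v$ with respect to a probability measure $Q$. Let $\rho$ be the inner product of two independent draws from the posterior of $v$. Then*
$$\mathbb P(|\rho|>s)^2\le\mathbb E_{v,v'}\bigl[\mathbb E_Q(\ell_v\ell_{v'})\,1\{|v^\top v'|>s\}\bigr],$$
*where $v,v'$ are independent draws from the prior.*

*Proof.* Put $\bar\ell=\mathbb E_v\ell_v$ and $N=\mathbb E_{v,v'}[\ell_v\ell_{v'}1\{|v^\top v'|>s\}]$. Since $N\le\bar\ell^{\,2}$,
$$\mathbb P(|\rho|>s)=\mathbb E_Q(N/\bar\ell)\le\mathbb E_Q\sqrt N\le(\mathbb E_QN)^{1/2}.\qquad\square$$

Draw $u_1,\dots,u_D$ independently and uniformly from their spheres. Reveal the type of every observation, but not its value of $Y$, and condition on the types. They have the same law under both hypotheses. Discard all coordinates whose laws involve neither $u$ nor the hypothesis. There remain data sets $\mathcal D_0,\dots,\mathcal D_D$, independent given $u$, each with at most $n$ observations:

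- $\mathcal D_0$ contains block 1 of the smaller class, with law $N((w/\pi)u_1,I)$.
- $\mathcal D_j$, for $1\le j<D$, contains blocks $j$ and $j+1$ of link $j$.
- $\mathcal D_D$ contains block $D$ of link $D$.

Rescale each block in each link to have identity covariance. For $1\le j<D$, one observation $(x,x')$ then has density $g(u_j^\top x,u_{j+1}^\top x')$ relative to the standard Gaussian law. The function $g$ is the density ratio of a finite Gaussian mixture whose components have variances below one, so it is bounded. This mixture has mean zero and identity covariance. Its orthonormal Hermite coefficients therefore satisfy $g_{00}=1$ and $g_{rs}=0$ for $1\le r+s\le2$.

Consider two choices of $(u_j,u_{j+1})$, with inner products $\rho$ and $\rho'$ in the two blocks. By Hermite orthogonality, the Gaussian expectation of the product of the two densities is
$$1+\sum_{r+s\ge3}g_{rs}^2\rho^r\rho'^s\le\exp\{B(|\rho|^3+|\rho'|^3)\}, \tag{4}$$
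where $B$ depends only on $D$. For link $D$, under either hypothesis, the same bound holds without the term in $\rho'$.

Let $\mathcal O_j=(\mathcal D_0,\dots,\mathcal D_{j-1})$. Let $\rho_j$ be the inner product of two independent posterior draws of $u_j$ given $\mathcal O_j$. Define
$$M_0=e^n,\qquad M_j=\mathbb E\exp(Bn|\rho_j|^3)\quad(1\le j\le D).$$
Since $n=o(p)$, we may assume $Bn\le b/64$. We claim that, for $0\le j<D$,
$$\mathbb P(|\rho_{j+1}|>s)\le(2M_j)^{1/2}e^{-bs^2/16}. \tag{5}$$

For $j\ge1$, let $Q$ be the product of the true marginal law of $\mathcal O_j$ and the standard Gaussian law for $\mathcal D_j$. The vector $u_{j+1}$ is independent of $(u_j,\mathcal O_j)$. So the density of $\mathcal O_{j+1}$ given $u_{j+1}=v$ is
$$\ell_v=\int\prod_{(x,x')\in\mathcal D_j}g(u_j^\top x,v^\top x')\;\mathbb P(du_j\mid\mathcal O_j).$$
By (4), $\mathbb E_Q(\ell_v\ell_{v'})\le M_j\exp(Bn|v^\top v'|^3)$. For $j=0$, take $Q$ standard Gaussian. The same inequality holds because $w/\pi\le1$.

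Under the prior, the even moments of $\rho=v^\top v'$ are at most those of $N(0,1/b)$. Hence $\mathbb Ee^{b\rho^2/4}\le\sqrt2$, and
$$\mathbb E\bigl[e^{Bn|\rho|^3}1\{|\rho|>s\}\bigr]\le\sqrt2\,e^{-bs^2/8}.$$
Lemma 1 now gives (5).

Put $s_*^2=16\log(2M_j)/b$. For $s\ge s_*$, the right side of (5) is at most $e^{-bs^2/32}$. Integrating this tail bound and using $|\rho_{j+1}|\le1$,
$$M_{j+1}\le e^{Bns_*^3}+\int_0^\infty3Bns^2e^{-bs^2/64}\,ds .$$
With $y_j=(1+\log M_j)/p$, it follows that
$$\log M_{j+1}\le C_Dn\,y_j^{3/2},\qquad y_{j+1}\le p^{-1}+C_Dy_j^{3/2}.$$
The assumption on $n$ gives $y_0\le2p^{-(2/3)^{D-1}}$. By induction, $y_j\le C_Dp^{-(2/3)^{D-1-j}}$ for $j\le D-1$. Therefore
$$\log M_D\le C_Dnp^{-3/2}\to0 .$$

The law of $\mathcal O_D$ is the same under both hypotheses. Let $Q$ be its product with the standard Gaussian law for $\mathcal D_D$. By (4), each mixture has $\chi^2$ divergence at most $M_D-1$ from $Q$. The total variation distance between the mixtures thus tends to zero, uniformly in the revealed types. This proves the last assertion of Theorem 1. $\square$

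## Appendix B. Proof of Theorem 2

In this appendix, $Z$ is any random vector satisfying (a). Constants $C$ depend only on $(K,R)$, and $D$ is sufficiently large. Put
$$\eta=D^{-30},\qquad d=D^{63}.$$

### B.1 Tree subspaces and polynomial approximation

Suppose the root of a tree $T$ has subtrees $T_1,\dots,T_r$. Define recursively
$$v_T=\mathbb E\Bigl[Z\prod_{i=1}^rZ^\top v_{T_i}\Bigr],$$
so that a single vertex has $v_T=\mathbb EZ$. Then $\theta_T=\mathbb E\prod_iZ^\top v_{T_i}$. Also, $v_T^\top v_{T'}$ is the moment of the tree obtained by joining the two roots.

Let $S_m=\operatorname{span}\{v_T:|T|\le m\}$, with $S_0=\{0\}$, and let $\Pi_m$ be the orthogonal projection onto $S_m$. Suppose $Q$ is a polynomial of degree at most $d$ in variables $Z^\top v$ with $v\in S_m$. Multilinearity gives
$$\mathbb E[QZ]\in S_{dm+1},\qquad \mathbb E[Q\,(Z^\top v')Z]\in S_{dm+m'+1}\quad\text{for }v'\in S_{m'}. \tag{6}$$

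Let $N_1,N_2,\dots$ be independent of each other and of $Z$, with density proportional to $\{\sin(y/4)/y\}^4$. They have finite variance, and their characteristic function vanishes outside $[-1,1]$.

**Lemma 2.** *Let $j\le D$, let $g:\mathbb R^j\to[-1,1]$ be measurable, and put $\bar g(y)=\mathbb Eg(y_1+\eta N_1,\dots,y_j+\eta N_j)$. Let $Q$ be the Taylor polynomial of $\bar g$ at zero of degree $d-1$. If each coordinate of $\xi$ has the form $Z^\top v$ with $\|v\|\le R$, then $\|\bar g(\xi)-Q(\xi)\|_2\le\eta$.*

*Proof.* Bernstein's inequality states that a bounded function $f$ with spectrum in $[-\sigma,\sigma]$ satisfies $\|f'\|_\infty\le\sigma\|f\|_\infty$. Applied in each coordinate, it bounds every partial derivative of $\bar g$ of order $d$ by $\eta^{-d}$. The Taylor remainder is thus at most $(\sum_i|\xi_i|/\eta)^d/d!$. By (a), its $L^2$ norm is at most
$$\Bigl(\frac{eKRD\sqrt2}{\eta\sqrt d}\Bigr)^d\le2^{-d}\le\eta.\qquad\square$$

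### B.2 Small trees nearly attain the minimum risk

**Proposition 1.** *There is an integer $1\le m\le D^{124D}$ such that*
$$\min_{\beta\in S_m,\ \|\beta\|\le R}L(\beta)\le L_R+C\varepsilon_D .$$

*Proof.* Let $\beta^*$ attain $L_R$. Write $O_q(a)$ for a random variable whose $L^q$ norm is at most $Ca$.

*Step 1: divide $\beta^*$ into layers.* Set $k_0=0$. Given $k_{j-1}$, put $a_j=dk_{j-1}+1$. By orthogonality, some $k_j\in\{a_j,2a_j,\dots,\eta^{-2}a_j\}$ satisfies
$$\|(\Pi_{k_j}-\Pi_{k_j-a_j})\beta^*\|\le R\eta. \tag{7}$$
Take $m=k_D$, which is at most $D^{124D}$. Define
$$\beta^{(j)}=(\Pi_{k_j}-\Pi_{k_{j-1}})\beta^*,\qquad \xi_j=-Z^\top\beta^{(j)},\qquad \zeta_j=-Z^\top(I-\Pi_{k_j})\beta^*.$$
Put $x=1-Z^\top\beta^*$ and $x_j=1+\xi_1+\dots+\xi_j$, so that $x=x_j+\zeta_j$.

Let $\mathcal F_j$ be generated by $\xi_i+\eta N_i$ for $i\le j$, and let $\mathbb E_j$ be the corresponding conditional expectation. For $1\le j\le D$,
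$$\mathbb E_j\xi_i=\xi_i+O_2(\eta)\ \ (i\le j),\qquad \mathbb E_{j-1}\zeta_j=O_1(\eta),\qquad \mathbb E_{j-1}[\xi_j\zeta_j]=O_1(\eta). \tag{8}$$

The first relation holds because $\xi_i+\eta N_i$ is $\mathcal F_j$-measurable. For the other two, test against an $\mathcal F_{j-1}$-measurable function bounded by one, and integrate out the noise. Lemma 2 replaces the test function by a polynomial $Q$ in $\xi_1,\dots,\xi_{j-1}$, at a cost of $C\eta$. By (6), $\mathbb E[QZ]\in S_{k_j}$, so $\mathbb E[Q\zeta_j]=0$.

For the third relation, first replace $\beta^{(j)}$ by its projection $v'$ onto $S_{k_j-a_j}$. By (7), this costs $C\eta$. Then pass to $Q$. By (6), $\mathbb E[Q(Z^\top v')Z]\in S_{k_j}$, so $\mathbb E[Q(Z^\top v')\zeta_j]=0$.

*Step 2: compare the truncations with a martingale.* Define
$$M_j=\mathbb E_jx,\qquad \Delta_j=M_j-M_{j-1},\qquad r_j=\mathbb E_j\zeta_j.$$
All three have $L^4$ norm at most $C$. By (8),
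$$M_j=x_j+r_j+O_2(D\eta),\qquad \Delta_j=\xi_j+r_j-r_{j-1}+O_2(D\eta). \tag{9}$$
Also by (8),
$$\mathbb E_{j-1}[\xi_jr_j]=\mathbb E_{j-1}[(\mathbb E_j\xi_j)\zeta_j]=O_1(\eta).$$
Interpolation between $L^1$ and $L^4$ gives $\|\mathbb E_{j-1}\zeta_j\|_2\le C\eta^{1/3}$, so $\mathbb E_{j-1}[r_{j-1}r_j]=O_1(\eta^{1/3})$. Multiplying the second identity in (9) by $r_j$ therefore gives
$$\mathbb E_{j-1}r_j^2=\mathbb E_{j-1}[\Delta_jr_j]+O_1(D^{-10}).$$
Since $2\Delta_jr_j\le\Delta_j^2+r_j^2$,
$$\mathbb E_{j-1}r_j^2\le\mathbb E_{j-1}\Delta_j^2+O_1(D^{-10}). \tag{10}$$

Call $j\in\{1,\dots,D-1\}$ *thin* if both $\beta^{(j)}$ and $\beta^{(j+1)}$ have norm at most $4R/\sqrt D$. The layers are orthogonal, so at least $D/2$ indices are thin. By (8),
$$r_j=\mathbb E_j\xi_{j+1}+O_1(\eta),\qquad \Delta_j=(\mathbb E_j-\mathbb E_{j-1})(\xi_j+\xi_{j+1})+O_1(D\eta).$$
For thin $j$, the leading terms are sub-Gaussian with scale $C/\sqrt D$. Take $t=C_1\sqrt{(\log D)/D}$ with $C_1$ large. Applying Markov's inequality to the remainders, we find that
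$$\mathcal E_j=\{|r_j|\le t/4,\ |\Delta_j|\le t/2\}\quad\text{satisfies}\quad\mathbb P(\mathcal E_j^c)\le CD^{-20}\quad\text{for thin }j. \tag{11}$$

*Step 3: use the optimality condition on $S_m$.* Let $\ell$ be the minimum in the proposition, and put $\gamma=\ell-L_R\ge0$. The subgradient condition at the restricted minimizer gives a random variable $\alpha\in[0,1]$ such that
$$\mathbb E[\alpha(1-Z^\top\beta)]\ge\ell\qquad\text{for all }\beta\in S_m\text{ with }\|\beta\|\le R.$$
In particular, $\mathbb E[\alpha x_j]\ge\ell$. Put $\alpha_j=\mathbb E_j\alpha$ and $F_j=\ell-\mathbb E[\alpha_jM_j]$. Then
$$F_j=\gamma+H_j+B_j,$$
where
$$H_j=\mathbb Ex_+-\mathbb E(M_j)_+\ge0,\qquad B_j=\mathbb E\bigl[|M_j|\,|\alpha_j-1\{M_j>0\}|\bigr]\ge0.$$
By (9), $F_j\le-\mathbb E[\alpha_jr_j]+CD\eta$.

By (8), subtracting from $\alpha_j$ any $\mathcal F_{j-1}$-measurable variable with values in $[0,1]$ changes this bound by at most $C\eta$. Let $I_j=1\{|M_{j-1}|\le t\}$. We subtract $\alpha_{j-1}$ when $I_j=1$, and $1\{M_{j-1}>0\}$ when $I_j=0$.

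On $\mathcal E_j\cap\{I_j=0\}$, the variables $M_j$ and $M_{j-1}$ have the same sign, and $|r_j|\le|M_j|/2$. This event therefore contributes at most $B_j/2\le F_j/2$. Using (11) on $\mathcal E_j^c$, we obtain
$$F_j\le2\,\mathbb E\bigl[|\alpha_j-\alpha_{j-1}|\,|r_j|\,I_j\bigr]+CD^{-10}\qquad\text{for thin }j. \tag{12}$$

*Step 4: sum over the layers.* Fix $i$, and write $\sum'$ for the sum over thin $j>i$. Put $W_i=\alpha_i(1-\alpha_i)$. Since $\alpha_j$ is a martingale with values in $[0,1]$,
$$\mathbb E_i\sum_{j>i}(\alpha_j-\alpha_{j-1})^2\le W_i. \tag{13}$$

Let $\psi(y)=y^2$ for $|y|\le2t$, and $\psi(y)=4t|y|-4t^2$ otherwise. This function is convex, and $0\le\psi(y)\le4t|y|$. The quantity
$$\psi(M_j)-\psi(M_{j-1})-\psi'(M_{j-1})\Delta_j$$
is nonnegative, and it equals $\Delta_j^2$ on $\mathcal E_j\cap\{I_j=1\}$. Summing over $j>i$ gives
$$\mathbb E_i{\sum}'\Delta_j^2I_j1_{\mathcal E_j}\le4t\,\mathbb E_i|x|. \tag{14}$$

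We have $W_i\le\min(\alpha_i,1-\alpha_i,1/4)$, $\mathbb E_i|x|\ge|M_i|$, and $\mathbb E|x|-\mathbb E|M_i|=2H_i$. Hence
$$\mathbb E[W_i|x|]\le B_i+H_i/2\le F_i. \tag{15}$$
The variable $W_iI_j$ is bounded and $\mathcal F_{j-1}$-measurable. So (10), (11), (14) and (15) give
$$\mathbb E\Bigl[W_i{\sum}'r_j^2I_j\Bigr]\le4tF_i+CD^{-9}.$$
Now sum (12). Apply the Cauchy–Schwarz inequality conditionally on $\mathcal F_i$, then (13) and Jensen's inequality. The result is
$${\sum}'F_j\le4\sqrt{tF_i}+CD^{-4}. \tag{16}$$

*Step 5: solve the recursion.* If $\gamma\le t/D^2$, the proposition holds. Otherwise every $F_i$ exceeds $t/D^2$, and the right side of (16) is at most $5\sqrt{tF_i}$.

List the thin indices as $j_1<\dots<j_J$, where $J\ge D/2$. For $0\le i<J$, put $y_i=(25t)^{-1}\sum_{l>i}F_{j_l}$. Then $y_0\le CD^2$, and (16) becomes
$$y_i+y_i^2\le y_{i-1}.$$
While $y_i\ge1$, it is at most half of $y_{i-1}$. After $O(\log D)$ steps we therefore have $y_i\le1$, and from then on
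$$\frac1{y_i}-\frac1{y_{i-1}}\ge\frac1{1+y_i}\ge\frac12 .$$
Thus $y_{\lfloor J/2\rfloor}\le C/D$. The sum defining this quantity has at least $D/4$ terms, each at least $\gamma$. Hence $\gamma\le Ct/D^2\le C\varepsilon_D$. $\square$

### B.3 Tree moments determine the minimum risk

**Lemma 3.** *There is $\omega>0$, depending only on $(D,K,R)$, with the following property. If two laws satisfy (a), in any dimensions, and their tree moments with $|T|\le k=D^{125D}$ differ by at most $3\omega$, then their values of $L_R$ differ by at most $C_*\varepsilon_D$.*

*Proof.* First suppose the moments agree exactly. Use primes for the second law. Let $\beta=\sum_{|T|\le m}c_Tv_T$ attain the minimum in Proposition 1, and put $\beta'=\sum c_Tv_T'$. Since $dm+1\le k$, we have $\|\beta'\|=\|\beta\|$, and $Z^\top\beta$ and $Z'^\top\beta'$ have the same moments up to order $d$.

The function $\bar\phi(y)=\mathbb E(1-y-\eta N_1)_+$ is uniformly within $C\eta$ of the hinge loss. Its derivative has the form treated in Lemma 2, so $|\bar\phi^{(d)}|\le\eta^{1-d}$. As in that lemma, its Taylor polynomial of degree $d-1$ approximates it within $\eta$ in $L^2$ under both laws. Consequently,
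$$L_R'\le L'(\beta')\le L(\beta)+C\eta\le L_R+C\varepsilon_D.$$
By symmetry, $|L_R-L_R'|\le C\varepsilon_D$. Set $C_*=2C$.

We next remove the dependence on dimension. Project $Z$ onto the span of $S_k$ and a vector attaining $L_R$. By induction on $|T|$, this preserves $v_T$ and $\theta_T$ for $|T|\le k$. It also preserves $L_R$ and Condition (a). So it suffices to consider laws on one Euclidean space whose dimension depends only on $k$.

The laws on that space satisfying (a) form a weakly compact set. Tree moments are polynomials in ordinary moments, so they are continuous on this set by uniform integrability. The functional $L_R$ is continuous too, because each $L(\beta)$ is continuous in the law and the risks are uniformly Lipschitz in $\beta$. If no $\omega$ worked, a subsequential limit would give two laws with equal tree moments and $|L_R-L_R'|\ge2C\varepsilon_D$. This contradicts the first part. $\square$

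### B.4 Estimating the tree moments

**Lemma 4.** *Let $k$ be any positive integer, and let $Z\in\mathbb R^{p+1}$ satisfy (a). If $|T|\le k$ and $n\ge2k$, then $|\theta_T|\le C_{k,K}$ and*
$$\operatorname{Var}\widehat\theta_T\le C_{k,K}\bigl(n^{-1}+p^{k-1}n^{-k}\bigr).$$

*Proof.* By Hölder's inequality and (a),
$$\Bigl\|\mathbb E\Bigl[Z\prod_{i\le r}Z^\top v_i\Bigr]\Bigr\|\le C_{r,K}\prod_{i\le r}\|v_i\|.$$
Integrating from the leaves to the root therefore bounds $\theta_T$ independently of $p$. The same holds if the vertices carry a bounded number of extra factors, each a coordinate of the vector at that vertex.

Two terms of $\widehat\theta_T$ that share no observations are independent. Suppose they share $s\ge1$ observations. Their product corresponds to a connected multigraph with $2|T|-s$ vertices and $2|T|-2$ edges. A spanning tree omits exactly $s-1$ of these edges. Expand the inner products on the omitted edges in coordinates. This gives $(p+1)^{s-1}$ terms, each with bounded expectation by the first paragraph.

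The proportion of pairs sharing $s$ observations is at most $C_kn^{-s}$. The variance is therefore at most $C_{k,K}\sum_{s=1}^kp^{s-1}n^{-s}$, and the largest term of this geometric sum is the first or the last. $\square$

The vectors $(\theta_T)_{|T|\le k}$ attainable under (a) form a bounded set in a fixed finite dimension. Choose a finite $\omega$-net of this set in maximum norm, with one law representing each point. This is the list used in Algorithm 1.

If every $\widehat\theta_T$ is within $\omega$ of $\theta_T$, the selected law has tree moments within $3\omega$ of the true ones. Lemma 3 then gives $|\widehat L-L_R|\le C_*\varepsilon_D$. Lemma 4, Chebyshev's inequality and a union bound over the trees complete the proof of Theorem 2. $\square$

## Appendix C. Proofs of the corollaries

**Lemma 5.** *There are $R\ge2$ and $c_0>0$, depending only on $(\pi,K)$, such that every law in $\mathcal P_p$ satisfies $2\pi-L_R\ge\min(\Gamma,c_0)$.*

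*Proof.* Suppose $L(\beta)<2\pi$. Write $(1,X^\top)\beta=1+f$ and $r=\|\beta-e_0\|$. Let $\mathbb E_-$ denote expectation given $A=-1$.

The conditional mean of $X$ is bounded by (a), so (b) gives $\mathbb E_-f^2\ge cr^2$. Condition (a) gives $\mathbb E_-f^4\le Cr^4$. By Hölder's inequality, $\mathbb E_-|f|\ge c_2r$ for some $c_2>0$. Since $\mathbb E_-(2+f)_+\le L(\beta)/\pi<2$, we obtain
$$\mathbb E_-(2+f)_-\ge c_2r-4.$$

If $r\ge8/c_2$, the first two terms of (3) therefore sum to at most $-\pi c_2r/2$. These terms are positively homogeneous in $f$, and $(2+y)_-\le y^2/8$. Replacing $f$ by $sf/r$ gives a rule with risk at most $2\pi-\pi c_2s/2+Cs^2$. For a small constant $s\le1$, this is at most $2\pi-c_0$.

Otherwise, every rule that improves on $e_0$ lies within distance $8/c_2$ of it. In both cases $R=2+8/c_2$ works. $\square$

Use this $R$ in Algorithm 1. Under $\mathcal H_0$ we have $L_R=2\pi$. By Lemma 5 and Theorem 2, both errors tend to zero whenever $n\to\infty$ and
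$$2C_*\varepsilon_D<\min(\varepsilon,c_0),\qquad p^{k-1}/n^k\to0. \tag{17}$$

*Proof of Corollary 1.* For the upper bound, take $D=\lceil C\varepsilon^{-2/5}\log^{1/5}(1/\varepsilon)\rceil$ and $n=\lfloor p^{1-1/(2k)}\rfloor$. Then (17) holds, and $\log(2k)\le C\varepsilon^{-2/5}\log^{6/5}(1/\varepsilon)$. The estimation bound follows directly from Theorem 2.

For the lower bound, take $D=\lfloor c\{\varepsilon\log(1/\varepsilon)\}^{-2/5}\rfloor$ in Theorem 1. For small $c$, the improvement in part 3 exceeds $2\varepsilon$, and it is achieved by a rule of norm at most two. A valid test, or an estimator of $L_R$ with accuracy $\varepsilon$, would therefore separate the two families. Theorem 1 rules this out when $n\le p^{1-(2/3)^{D-1}}$. $\square$

*Proof of Corollary 2.* If $\limsup\log p/\log n\le1$, then $p^{k-1}/n^k\to0$ for every fixed $k$. So (17) can be met for every $\varepsilon$.

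Conversely, suppose $p\ge n^{1+\delta}$ along a subsequence, for a small $\delta>0$. Choose $D\asymp\Lambda$ with $(2/3)^{D-1}\le\delta/(1+\delta)$. By Theorem 1, a gain of $c\Lambda^{-5/2}/\log\Lambda$ is not detectable.

Finally, if $p=\lceil n^{1+\delta}\rceil$, take $D=\lfloor\Lambda/(125\log\Lambda)\rfloor$. Then $k\le1/\delta$, so $p^{k-1}/n^k\to0$. Since $\varepsilon_D\le C\Lambda^{-5/2}(\log\Lambda)^3$, the upper bound follows from (17). $\square$
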